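# A Max-Pooling Law for Noise-Seeded Phase-Field Dynamics in the Thin-Wall Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Duhamel Neural Operator rests on a picture of ferroelectric domain formation in which linear growth of the initial noise chooses the pattern and the nonlinear force saturates it. We ask whether the shape $r$ of the Landau well, which the linear stage never sees, can change that choice. We answer this for thin walls and small noise on a periodic cell, after nucleation and before coarsening. Let $\delta\to0$ be the bare wall width, and let $\delta\sqrt{r/3}\to\Lambda<\infty$. Away from ties, the polarization at $x$ takes the sign of the linearly grown noise $\Psi$ at the point $y$ that maximizes $|\Psi(y)|e^{-|x-y|/\Lambda}$. This holds for a three-dimensional film with its depolarization field, and the classical law $\operatorname{sign}\Psi$ is the case $\Lambda=0$. For translation-invariant models with independent noise of amplitude $\epsilon$, the well shape starts to matter at $r\asymp\log(1/\epsilon)$. For planar models in the further limit $\Lambda\to\infty$, we find the domain scale and the exact overlap that survives an independent error in the linear stage.

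## 1 Introduction

A ferroelectric film that starts from small noise passes through incubation, nucleation and coarsening. Ju et al. [2026] build this sequence into a surrogate, the Duhamel Neural Operator (Duhamel-NO). A Fourier state-space model (SSM) carries out the linear growth, and a network supplies the nonlinear correction. Of the three Landau coefficients $\alpha,\beta,\gamma$, the SSM uses only $\alpha$. After a change of units the other two reduce to one shape number $r$, and the well is first order when $r>1$.

Their model transfers without retraining from $r\le1.4$ to $r=2$. This fits the view that the pattern is already fixed when incubation ends. The mathematical theory of interface generation supports the same view, since for a fixed well the walls form on the zero set of the linear solution. We ask how far this independence of $r$ extends, and what replaces it.

It ends because a strongly first-order well launches fast fronts. A high peak of the noise nucleates early, and its front overwrites lower peaks of the opposite sign before they nucleate.

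**Our contributions.** All results concern the thin-wall, small-noise limit on a periodic cell, before coarsening.

- We show that the pattern is a weighted max-pooling of the output of the Fourier SSM, with an explicit radius $\Lambda$ (Theorem 1). The result covers the three-dimensional stack with its nonlocal electrostatics.
- For translation-invariant models with independent noise, two materials with $r=O(\log(1/\epsilon))$ and a shared seed have the same limiting pattern exactly when their ratios $r/\log(1/\epsilon)$ have the same limit (Theorem 2).
- For planar models with a smooth symbol, as $\Lambda\to\infty$, the domain scale is $\Lambda/(4\log\Lambda)$ whichever modes grow fastest. Under an independent error that leaves correlation $\rho$ in the linear stage, the overlap with the true pattern tends to an explicit function of $(1-\rho)\log\Lambda$ (Theorem 3).

**Related work.** The closest result is that of Hairer et al. [2023]. For the cubic Allen–Cahn equation with small Gaussian data, they prove that walls form on the nodal set of the Bargmann–Fock field and then move by mean curvature. Their generation law, like those of Chen [1992] and Alfaro et al. [2008] for deterministic data, corresponds to $\Lambda=0$. To our knowledge, the laws with $\Lambda>0$ and the threshold in $r$ are new. Section A credits the tools we use.

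## 2 Problem Setup

The time-dependent Ginzburg–Landau (TDGL) equation of Ju et al. [2026] is

$$\partial_tP=-\Gamma\big(\alpha P-G_{11}\Delta P-E_z[P]+\beta P^3+\gamma P^5\big),\qquad \alpha<0.$$

Define $P_S$ by $|\alpha|=\beta P_S^2+\gamma P_S^4$, and put $r=\gamma P_S^4/|\alpha|\ge0$. These are the bare versions of their fitted material units. We measure $P$ in units of $P_S$, time in units of $1/(\Gamma|\alpha|)$, and length in a unit $l_0$. Then

$$\partial_tv=\delta^2(\Delta v-\mathcal Cv)+f_r(v),\qquad f_r(v)=v(1-v^2)(1+rv^2),\tag{1}$$

where $\delta^2=G_{11}/(|\alpha|l_0^2)$ and $\mathcal C=-(l_0^2/G_{11})E_z$. The operator $\mathcal C$ does not depend on the Landau coefficients. The linear part is $\mathcal L=1+\delta^2(\Delta-\mathcal C)$, and $e^{t\mathcal L}$ is the Fourier SSM. We write $q=1+r$.

**Geometry.** The cell $\Omega$ is either a torus $\mathbb T_N^d$ of side $N$, or a film $\mathbb T_N^2\times[0,1]$ with Neumann conditions and $d=3$. Distance in $\Omega$ is written $|x-y|$.

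**Assumptions.** We fix $\Omega$ and $\mathcal C$ and let $\delta\to0$. The shape $r$ and the seed $v(0)$ may depend on $\delta$.

- **(H1)** $\mathcal C$ is a bounded linear operator on $L^p(\Omega)$ for some finite $p>2d$.
- **(H2)** $\delta\sqrt{r/3}\to\Lambda\in[0,\infty)$.
- **(H3)** There are incubation times $t_*\to\infty$ with $\delta^2t_*$ bounded, a constant $K$, and a continuous field $\Psi$, such that $w_{\rm lin}(s)=\sqrt q\,e^{(t_*+s)\mathcal L}v(0)$ satisfies
$$\|w_{\rm lin}(s)\|_\infty\le Ke^{s/2}\quad(-t_*\le s\le0),\qquad \|w_{\rm lin}(s)-e^s\Psi\|_\infty\to0\quad\text{for each fixed }s.$$

(H1) holds for the metal–ferroelectric–insulator–metal stack. (H3) concerns only the linear equation. It holds for $v(0)=\epsilon\xi$ with any fixed bounded $\xi$ when $\delta^2\log(1/\epsilon)\to T\in(0,\infty)$. In that case $t_*=-\log(\epsilon\sqrt q)$ and $\Psi=e^{T(\Delta-\mathcal C)}\xi$. Section B.1 checks both claims.

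## 3 Method

This section motivates the readout. The proofs are in Section B.

### 3.1 Nucleation and invasion

For large $r$, the small field $w=\sqrt q\,v$ approximately obeys $\partial_sw=w+w^3$, where $s=t-t_*$. The solution that matches the linear stage is

$$w(s,y)=\frac{e^s\Psi(y)}{\sqrt{1-e^{2s}\Psi(y)^2}}.$$

So an undisturbed site $y$ nucleates at time $-\log|\Psi(y)|$. The new domain then invades the unpolarized film at speed close to $\delta\sqrt{r/3}$. A point should take the sign of whichever domain arrives first.

### 3.2 The max-pooling readout

Writing $a_+=\max(a,0)$, define

$$U_\pm(x)=\max_{y\in\Omega}\,(\pm\Psi(y))_+\,e^{-|x-y|/\Lambda},\qquad \tau_\pm=-\log U_\pm,\qquad S_\Lambda\Psi=\operatorname{sign}(U_+-U_-).\tag{2}$$

For $\Lambda=0$ we set $U_\pm=(\pm\Psi)_+$, so $S_0\Psi=\operatorname{sign}\Psi$. The times $\tau_\pm\in(-\infty,\infty]$ are the arrival times each sign would have without competition.

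A proof must show that the unstable background does not accelerate the fronts, that the depolarization field of a new domain does not trigger nucleation elsewhere, and that the winning front is not blocked on its way.

## 4 Results

**The pattern.** The first theorem is deterministic.

**Theorem 1 (max-pooling law).** *Assume (H1)–(H3).*

*(a) If $s_\delta\to\infty$ and $\delta^2s_\delta\to0$, then $v(t_*+s_\delta,\cdot)\to S_\Lambda\Psi$ locally uniformly on $\{U_+\ne U_-\}$.*

*(b) Suppose also that $r\to\infty$, and fix $s$ and $x$. If $s<\min\tau_\pm(x)$, then $v(t_*+s,x)\to0$. If $s>\min\tau_\pm(x)$ and $\tau_+(x)\ne\tau_-(x)$, then $v(t_*+s,x)\to S_\Lambda\Psi(x)$.*

The Fourier SSM therefore still holds all the needed information about the seed. The coefficients $\beta$ and $\gamma$ set the distance over which that information is pooled.

**Transfer between materials.** Let $\Omega=\mathbb T_N^d$, and let $\mathcal C$ be convolution with an even integrable kernel on $\mathbb R^d$, possibly zero. Let $v(0)/\epsilon$ be constant on the cells of a grid of spacing $\delta$, with $N/\delta$ an integer. Its values are independent, with a fixed bounded law of mean zero and variance one. Uniform noise is an example. We take $\log(1/\epsilon)=\delta^{-2}$, so the length unit is the diffusion length of incubation.

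**Theorem 2 (threshold in the well shape).** *In this setting, let $v$ and $v'$ start from the same seed, with shapes satisfying*

$$\frac{r}{3\log(1/\epsilon)}\to\Lambda^2<\infty,\qquad \frac{r'}{3\log(1/\epsilon)}\to\Lambda'^2<\infty.$$

*At time $\delta^{-2}+\delta^{-1}$, the pair $(v,v')$ converges in law in $L^2(\Omega)^2$ to $(S_\Lambda\Psi,S_{\Lambda'}\Psi)$, where $\Psi=e^{\Delta-\mathcal C}\xi$ and $\xi$ is Gaussian white noise. At that time, $\mathbb E\|v-v'\|_2^2\to0$ if and only if $\Lambda=\Lambda'$.*

So all shapes with $r=o(\log(1/\epsilon))$ give the same pattern from the same seed, and each positive limit of $r/\log(1/\epsilon)$ gives a different one.

**Domain size and required accuracy.** We now study the limiting pattern for large $\Lambda$. Let $\Psi=\chi*\xi$ on $\mathbb T_N^2$, where $\xi$ is white noise and $\chi\ne0$ is a fixed real Schwartz function. This includes the field of Theorem 2 whenever the symbol $\hat{\mathcal C}$ is smooth with bounded derivatives. An example is $\hat{\mathcal C}(k)=c/(1+|k|^2)$ with $c>1$, whose fastest modes lie on a ring.

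To model an error during incubation, let $\Xi$ be an independent copy of $\Psi$ and put

$$\Psi^\rho=\rho\Psi+\sqrt{1-\rho^2}\,\Xi,\qquad 0\le\rho\le1.$$

Then $S_\Lambda\Psi^\rho$ is the pattern that the exact nonlinear dynamics produce from the perturbed field.

**Theorem 3 (large pooling radius).** *Let $\Lambda\to\infty$ with $N\ge\Lambda$, and put $\ell=\Lambda/(4\log\Lambda)$.*

*(a) Let $(y_i,h_i)$ be a Poisson process on $\mathbb R^2\times\mathbb R$ with intensity $dy\,e^{-h}dh$, marked with independent fair signs $\sigma_i$. The finite-dimensional laws of $x\mapsto S_\Lambda\Psi(\ell x)$ converge to those of $x\mapsto\sigma_{i(x)}$, where $i(x)$ maximizes $h_i-|x-y_i|$.*

*(b) If $4(1-\rho)\log\Lambda\to\kappa\in[0,\infty]$, then the overlap $\mathbb E[S_\Lambda\Psi(0)\,S_\Lambda\Psi^\rho(0)]$ tends to*

$$p(\kappa)=\mathbb E\left[\frac1{\Phi(Z)+e^{\kappa-\sqrt{2\kappa}Z}\,\Phi(\sqrt{2\kappa}-Z)}\right],\qquad p(\infty)=0.\tag{3}$$

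*Here $Z$ is standard normal with distribution function $\Phi$. We have $p(0)=1$, and $0<p(\kappa)<1$ for $0<\kappa<\infty$.*

*(c) The correlation of $S_\Lambda\Psi(0)$ with any polynomial of bounded degree in $\xi$ tends to zero. So does its correlation with any square-integrable function of the noise within distance $o(\ell)$ of the origin.*

For comparison, the overlap at $\Lambda=0$ is $\frac2\pi\arcsin\rho$. As $\Lambda$ grows, every fixed $\rho<1$ eventually loses the whole pattern. The limit in (a) is a randomly signed Johnson–Mehl tessellation, and neither it nor its scale depends on $\chi$.

## 5 Conclusion

For thin walls and small noise, the nucleated pattern is the Fourier SSM followed by one weighted max-pooling. In the setting of Theorem 2, the pooling is invisible while $r\ll\log(1/\epsilon)$, and the nonlinear force only saturates the field. At $r\asymp\log(1/\epsilon)$ it changes the pattern. For a large pooling radius in the plane, the highest peaks set the domain size, and the tolerance $1-\rho$ for independent errors in the linear stage shrinks like $1/\log\Lambda$.

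## A Related work

**Interfaces from noise.** Kawasaki et al. [1978] approximate the cubic equation by applying $W\mapsto W/\sqrt{1+W^2}$ to the linear solution. We use their substitution to build a barrier for the quintic equation. The rigorous generation results cited in Section 1 keep the nonlinearity fixed. Recent work on random initial data, such as Piernot and Ying [2026], studies Gaussian fluctuations in a different scaling.

**Fronts.** The explicit pushed front of the cubic–quintic equation is classical [van Saarloos, 2003]. Barriers made from shifted and lowered fronts are due to Fife and McLeod [1977], and Proposition 4 is a version of that argument which is uniform in $r$. Variational formulas for pulled fronts go back to Freidlin [1985]. The first-arrival rule is the postulate of nucleation-and-growth models [Johnson and Mehl, 1939, Cahn, 1996], which Ishibashi and Takagi [1971] applied to ferroelectrics. Here we derive that rule, with its nucleation times and signs, from the deterministic flow of a given seed.

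**Gaussian extremes.** Poisson limits for high peaks are classical, and the sensitivity of a Gaussian maximizer to perturbations is studied by Chatterjee [2014]. The logarithmic scaling of $1-\rho$ is that of Hüsler and Reiss [1989]. The function (3) is the extremal concurrence probability computed by Dombry et al. [2018]. Theorem 3 identifies it as the overlap of TDGL patterns.

## B Derivations and proofs

Sections B.1 to B.5 prove Theorem 1. Sections B.6 and B.7 prove Theorems 2 and 3.

**Notation.** Time is $s=t-t_*$. Inequalities hold for all sufficiently small $\delta$, and constants $c>0$ do not depend on $\delta$. By passing to subsequences, we may assume that $r$ converges in $[0,\infty]$. The actual wall width is $\mu=\delta/\sqrt q$. By (H2), $q\mu\to\sqrt3\,\Lambda$.

### B.1 Incubation and the depolarization field

**(H1) for the stack.** The potential solves $\nabla\cdot(\varepsilon(z)\nabla\varphi)=\partial_z(P\mathbb 1_{\rm film})$ and vanishes on the electrodes. Odd reflection across the electrodes gives a periodic solution, with a coefficient that depends only on $z$. For bounded, uniformly elliptic coefficients depending measurably on one coordinate, the theory of Dong and Kim [2010] gives the interior estimate

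$$\|\nabla\varphi\|_{L^p(B_1)}\le c\big(\|\mathbf F\|_{L^p(B_2)}+\|\varphi\|_{W^{1,2}(B_2)}\big),\qquad 2\le p<\infty,$$

for $\nabla\cdot(\varepsilon\nabla\varphi)=\nabla\cdot\mathbf F$. Together with the energy estimate, this bounds $E_z=-\partial_z\varphi$ in $L^p$ by $c\|P\|_p$.

**The linear flow.** Put $\nu=d/(2p)<1/4$. The heat kernel bound and (H1) give

$$\|e^{T\Delta}\mathcal Cg\|_\infty\le c(1+T^{-\nu})\|g\|_\infty.\tag{4}$$

The singularity is integrable. By Picard iteration, $e^{T(\Delta-\mathcal C)}$ is bounded on $L^\infty$ for bounded $T$, and $T\mapsto e^{T(\Delta-\mathcal C)}\xi$ is continuous from $(0,\infty)$ to $C(\Omega)$. This verifies (H3) for a fixed bounded seed. In the same way, (1) has a unique mild solution for as long as it stays bounded. That solution is locally Hölder continuous for $t>0$.

**Proposition 1 (incubation).** *There is $s_0<0$ such that, for $-t_*\le s\le s_0$,*

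$$\|\sqrt q\,v(s)\|_\infty\le\tfrac12,\qquad \|\sqrt q\,v(s)-w_{\rm lin}(s)\|_\infty\le ce^{3s/2}.$$

*Proof.* We have $|f_r(v)-v|\le q|v|^3$ for $|v|\le1$, and $\|e^{t\mathcal L}\|_{\infty\to\infty}\le Me^t$ for $t\le t_*$ and some constant $M$. Choose $s_0$ with $2Ke^{s_0/2}\le\frac12$ and $16MK^2e^{s_0}\le\frac12$. While the error is at most $Ke^{s/2}$, Duhamel's principle bounds it by

$$M\int_{-\infty}^se^{s-s'}(2Ke^{s'/2})^3\,ds'=16MK^3e^{3s/2}\le\tfrac12Ke^{s/2}.$$

The error is continuous and starts at zero, so this bound holds up to $s_0$. $\square$

**Proposition 2 (a local equation).** *The solution is global. Uniformly in space and time, $v=u+o(\mu^{3/2})$, where $|u|\le1+\mu/2$ and*

$$\partial_su=\delta^2\Delta u+f_r(u)+g,\qquad |g|=o(q\mu^{3/2}).\tag{5}$$

*In particular, $|g|=o(q^{-1/2})$ and $|g|=o(q\mu)$.*

*Proof.* Let $z$ solve $\partial_sz=\delta^2\Delta z-qz-\delta^2\mathcal Cv$ with $z(-t_*)=0$. While $|v|\le2$, (4) gives

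$$\|z\|_\infty\le c\delta^2\int_0^\infty e^{-qt}\big(1+(\delta^2t)^{-\nu}\big)dt\le c\mu^{2-2\nu}=o(\mu^{3/2}).$$

Then $u=v-z$ solves (5) with $g=f_r(u+z)-f_r(u)+qz$, and $|g|\le cq|z|$. The last sentence of the statement follows because $q\mu$ is bounded.

The source $f_r(v)+qz$ is locally Hölder continuous, so $u$ is a classical solution. Since $f_r(1+\mu/2)\le-q\mu$, the constants $\pm(1+\mu/2)$ are strict barriers from time $s_0$ on. Hence $|v|$ never reaches $2$. $\square$

From now on we work with $u$, extended periodically to $\mathbb R^d$. For the film we first reflect evenly across its faces, and we extend $\Psi$ in the same way. This leaves (2) unchanged on $\Omega$, because folding back onto $\Omega$ does not increase distances.

We use two rescalings. The field $w=\sqrt q\,u$ is bounded for $s\le s_0$ and satisfies

$$\limsup_{\delta\to0}\|w(s)-e^s\Psi\|_\infty\le ce^{3s/2}\qquad(s\le s_0).\tag{6}$$

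In the fast time $\hat s=qs$, with $\theta=r/q\in[0,1]$,

$$\partial_{\hat s}u=\mu^2\Delta u+F_\theta(u)+o(\mu),\qquad F_\theta(u)=(1-\theta)(u-u^3)+\theta(u^3-u^5).\tag{7}$$

For every $\theta\in[0,1]$, we have $F_\theta'\le1$ on $\mathbb R$ and $F_\theta'\le-\frac18$ on $\{|u|\ge0.8\}$.

### B.2 Two comparison tools

The *residual* of a barrier is its time derivative minus its diffusion and reaction terms. Suppose a lower barrier is strictly below the solution on the parabolic boundary. It stays below if, at every possible contact point, its residual is less than the forcing. This follows by examining the first contact. Upper barriers are symmetric.

**Proposition 3 (local ODE comparison).** *Let $\partial_tX=D\Delta X+F(X)+e$ on $[0,T]\times B(x,R)$, and let $Y'=F(Y)$. Suppose $|X|,|Y|\le A$, and that $F$ is $L$-Lipschitz on $[-A,A]$. If $X(0,\cdot)\ge Y(0)$, then*

$$X(t,x)\ge Y(t)-te^{Lt}\big(4dAD/R^2+\|e\|_\infty\big).$$

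*Proof.* The difference $X-Y$ solves a linear equation with forcing $e$ and a zero-order coefficient bounded by $L$. By the maximum principle, it is at least $-e^{Lt}\big[2A|y-x|^2/R^2+t(4dAD/R^2+\|e\|_\infty)\big]$. $\square$

We will use the following consequence. Let $\tilde f(w)=\lim\sqrt qf_r(w/\sqrt q)$, which is $w+w^3$ if $r\to\infty$. Take $0<a<\Psi(x)$, and let $Y_a'=\tilde f(Y_a)$ with $Y_a(s)=ae^s+O(e^{3s})$ as $s\to-\infty$. Suppose $Y_a$ exists up to time $\bar s$, and $w$ is bounded near $x$ up to that time, uniformly in $\delta$. Then

$$w(\bar s,\cdot)\ge Y_a(\bar s)-o(1)\quad\text{on a fixed ball around }x.\tag{8}$$

Indeed, (6) gives $w\ge Y_a$ near $x$ at a sufficiently negative fixed time. Proposition 3 then applies at each point of a smaller ball, with $D=\delta^2$ and $e=o(1)$.

**Proposition 4 (domains persist).** *For each $R>0$ there is $c_R>0$ with the following property. If $u(s',\cdot)\ge0.99$ on $B(x,R)$, then*

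$$u\ge1-2\mu-e^{-q(s-s')/16}\quad\text{on }B(x,R/2),\qquad s'\le s\le s'+c_R\delta^{-2}.$$

*Proof.* Let $H$ be the wall profile, with $H''+F_\theta(H)=0$, $H(0)=0$ and $H(\pm\infty)=\pm1$. Integration gives

$$H'=(1-H^2)\sqrt{\tfrac{1-\theta}2+\tfrac{\theta(1+2H^2)}6}.$$

The square root lies in $[6^{-1/2},2^{-1/2}]$. So, uniformly in $\theta$, the functions $1-|H|$, $H'$ and $H''$ decay exponentially, and $H'\ge c_1>0$ where $|H|\le0.9$.

Let $\varrho$ be smooth, equal to $|y-x|$ outside $B(x,R/4)$, and at most $R/4$ inside. Measure $\hat s$ from $s'$, and put

$$\eta=\mu+\tfrac1{20}e^{-\hat s/16},\qquad \zeta=\frac{3R/4-\varrho}\mu-M_1\int_0^{\hat s}\eta,\qquad \underline u=H(\zeta)-\eta,$$

where $M_1=\|\Delta\varrho\|_\infty+2/c_1$. Take $c_R=R/(16M_1)$. For $\hat s\le c_R\mu^{-2}$ we have $\zeta\ge R/(8\mu)$ on $B(x,R/2)$. The residual in (7) is

$$-H'(M_1\eta-\mu\Delta\varrho)+H''(1-|\nabla\varrho|^2)-\eta'+\big[F_\theta(H)-F_\theta(H-\eta)\big].$$

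The first term is at most $-2\eta H'/c_1$. The second vanishes outside $B(x,R/4)$ and is $O(e^{-c/\mu})$ inside. The third is at most $\eta/16$. The bracket is at most $-\eta/8$ if $|H|\ge0.9$, and at most $\eta$ otherwise. In both cases the residual is at most $-\mu/32$, which is below the forcing.

Initially $\underline u<0.95<u$ on $B(x,R)$. On its boundary, $\underline u\le-1-\mu+O(e^{-c/\mu})<u$. Hence $u\ge\underline u$, which gives the claim. $\square$

### B.3 No sign arrives early

**The idea in words.** The upper barrier is an incoming spherical front placed on top of the growing background. We add the two in the variable $W$ of Kawasaki et al. [1978], where the gradient of the front cancels the nonlinear force.

**Proposition 5 (finite speed).** *Let $r\to\infty$ and $\bar s<\tau_\pm(\bar x)$. Then $\pm w$ is bounded above, uniformly in $\delta$, on a fixed ball around $\bar x$ for all $s\le\bar s$.*

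*Proof.* By symmetry we treat the plus sign.

*Parameters.* The number $U_+(\bar x)$ is right-continuous in $\Lambda$, also at $\Lambda=0$. So there are $s_1>\bar s$ and $\Lambda_2>\Lambda_1>\Lambda$ such that $\sup e^s\Psi_+(y)<1$ on the cone $|y-\bar x|\le\Lambda_2(s_1-s)$. Put $b=\Lambda_2(s_1-\bar s)/2$. Choose a smooth periodic $\psi>\Psi_+$ and numbers $m>1$ and $0<\eta<b$ such that

$$\sup_{\rm cone}m^3e^{2s}\psi^2<1,\qquad m^2\Lambda^2<\Lambda_1^2(1-\eta^2/b^2).\tag{9}$$

By (6), there is a fixed $s_2<\min(s_0,\bar s)$ with $w(s_2)\le e^{s_2}\psi-c$. We work on the part of the cone where $s_2\le s\le\bar s$.

*The barrier.* Let $\varrho=(\eta^2+|y-\bar x|^2)^{1/2}$ and $\bar w=e^s\psi(1-m^3e^{2s}\psi^2)^{-1/2}$. The function $\bar w$ is smooth, is bounded below by a positive constant, and solves $\partial_s\bar w=\bar w+m^3\bar w^3$. Put

$$W_1=\exp\big(\Lambda_1\delta^{-2}[\varrho-\Lambda_2(s_1-s)]\big),\quad W_2=q^{-1/2}\bar w,\quad W=W_1+W_2,\quad \bar u=\frac{mW}{\sqrt{1+W^2}}.$$

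At time $s_2$ we have $\sqrt q\,\bar u\ge e^{s_2}\psi-o(1)>w$. On the side of the cone, $W_1\to\infty$ uniformly, so $\bar u\to m$ and $\bar u>u$.

*The residual.* For $Q\ge0$ we have $f_r(mQ)\le mQ(1-Q^2)(1+m^2rQ^2)$. Differentiation then shows that the residual of $\bar u$ in (5) is at least $m(1+W^2)^{-3/2}(I-J)$, where

$$I=\partial_sW-\delta^2\Delta W-W,\qquad J=\frac W{1+W^2}\big(m^2rW^2-3\delta^2|\nabla W|^2\big).$$

Since $|\nabla\varrho|\le1$ and $\Delta\varrho$ is bounded,

$$I\ge c_2\delta^{-2}W_1+q^{-1/2}\big(m^3\bar w^3-o(1)\big),\qquad c_2=\Lambda_1(\Lambda_2-\Lambda_1)/2.$$

By (H2), we can fix $\eta_1>0$ with $12m^2r\eta_1^2\le c_2\delta^{-2}$. There are two cases.

- If $W_1\le\eta_1$, then $W\le2\eta_1$, and
$$J\le m^2r\big(W_2^3+3W^2W_1\big)\le m^2q^{-1/2}\bar w^3+c_2\delta^{-2}W_1.$$
- If $W_1>\eta_1$, then $\varrho\ge b$, so $|\nabla\varrho|^2\ge1-\eta^2/b^2$. Also $W=(1+o(1))W_1$ and $|\nabla W|=(1+o(1))\Lambda_1\delta^{-2}|\nabla\varrho|W_1$. Since $\delta^2r\to3\Lambda^2$, (9) gives $J\le0$.

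In both cases $I-J\ge cq^{-1/2}$. At a contact point, $\bar u\le1+\mu/2<(1+m)/2$, so $W$ is bounded. There the residual is at least $cq^{-1/2}$, which exceeds $|g|$. Hence $u\le\bar u$.

On the ball $\{\varrho\le b\}$ we have $W_1\le e^{-\Lambda_1b/\delta^2}$, so $w\le m\bar w+o(1)$. Proposition 1 covers the times before $s_2$. $\square$

### B.4 The first sign arrives on time

Here $r\to\infty$. We say that $x$ is *filled at time $s$* if $u(s,\cdot)\to1$ uniformly on some fixed ball around $x$.

**Proposition 6 (nucleation).** *Suppose $\Psi(y^*)>0$ and $s^*:=-\log\Psi(y^*)=\tau_+(y^*)<\tau_-(y^*)$. Then $y^*$ is filled at every $s>s^*$.*

*Proof.* By Proposition 5, there are $K_1>1$ and $\eta>0$ such that $w\ge-K_1$ on a ball around $y^*$ up to time $s^*+\eta$. The equation for $w$ is

$$\partial_sw=\delta^2\Delta w+\tilde f_r(w)+o(1),\qquad \tilde f_r(w)=w(1-w^2/q)(1+\theta w^2).$$

We have $\tilde f_r(w)\ge w^3/2$ on $[0,\sqrt q/2]$, and $\tilde f_r$ is uniformly bounded on $[-3K_1,0]$. So there is $K_2>0$, depending only on $K_1$, with

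$$\tilde f_r(Z-b)\ge Z^3/4-K_2\qquad(0\le Z\le\sqrt q/2,\ \ 0\le b\le3K_1).\tag{10}$$

Take $A$ so large that $4/A^2<\eta$ and $4(K_2+1)/A^2\le K_1$. Up to any time $s_1<s^*$, Proposition 5 bounds $|w|$ near $y^*$. So (8) applies, with $Y_a(s)=ae^s(1-a^2e^{2s})^{-1/2}$. Taking $a$ close to $\Psi(y^*)$ and $s_1$ close to $s^*$ gives $w(s_1,\cdot)>A$ on a ball $B(y^*,2R)$ inside the first ball.

Fix $x\in B(y^*,R)$ and put $s_2=s_1+4/A^2-16/q$. On $[s_1,s_2]\times B(x,R)$ define

$$\zeta=s-s_1-\frac4{A^2}-\frac{4|y-x|^2}{R^2},\qquad Z=\frac2{\sqrt{-\zeta}},\qquad \underline w=Z-2K_1-(K_2+1)(s-s_1).$$

Initially $Z\le A$, and on the side $Z\le1$. So $\underline w<w$ on the parabolic boundary. As a function of $\zeta$, $Z$ is convex with derivative $Z^3/8$, and $Z\le\sqrt q/2$ throughout. By (10),

$$\partial_s\underline w-\delta^2\Delta\underline w\le\frac{Z^3}8\Big(1+\frac{8d\delta^2}{R^2}\Big)-K_2-1\le\tilde f_r(\underline w)-1.$$

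Hence $w(s_2,x)\ge\sqrt q/2-3K_1$, and so $u(s_2,\cdot)\ge1/3$ on $B(y^*,R)$.

The solution of $Y'=F_1(Y)$ that starts at $1/3$ tends to $1$. Proposition 3, applied to (7), therefore gives $u\ge0.99$ on $B(y^*,R/2)$ at a time $s_2+O(1/q)$. By Proposition 4, $y^*$ is filled at every $s>s^*+4/A^2$. Finally, $A$ can be arbitrarily large. $\square$

For $\Lambda>0$, each of $\tau_\pm$ is either identically infinite or Lipschitz with constant $1/\Lambda$.

**Proposition 7 (invasion).** *Let $\Lambda>0$. Suppose $x_0$ is filled at $s_1$, and $0<2h<\tau_-(x_0)-s_1$. Then every $x$ with $|x-x_0|<\Lambda h$ is filled at $s_1+h$.*

*Proof.* Choose $\Lambda'$ with $|x-x_0|/h<\Lambda'<\Lambda$. Choose $R$ so small that $u(s_1,\cdot)\to1$ uniformly on $B(x_0,2R)$ and $2h+2R/\Lambda<\tau_-(x_0)-s_1$. We work on the region

$$s_1\le s\le s_1+h,\qquad |y-x_0|\le2R+\Lambda'(s-s_1).$$

There $\tau_-(y)>s_1+h$. So Proposition 5 and compactness give $u\ge-o(1)$ on the region.

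Let $Q$ increase from $0$ to $1$ and solve $Q'=Q(1-Q^2)/\sqrt3$. Then $Q''=Q'/\sqrt3-F_1(Q)$. Let $\varrho$ be smooth, equal to $|y-x_0|$ outside $B(x_0,R/2)$, and at most $R/2$ inside. Put $c_3=(1-\Lambda'/\Lambda)/3$, fix $0<\eta\le c_3/100$, and define

$$\underline u=Q\Big(\frac{R+\Lambda'(s-s_1)-\varrho}\mu\Big)-\eta.$$

Initially $\underline u<1-\eta<u$. On the side, $\underline u=-\eta+o(1)<u$. We have $q\mu\to\sqrt3\Lambda$ and $\theta\to1$, and $Q''$ is exponentially small wherever $|\nabla\varrho|\ne1$. So the residual in (7) is

$$-c_3Q(1-Q^2)+F_1(Q)-F_1(Q-\eta)+o(1).$$

At a contact point $Q\ge\eta/2$, so $F_1'\le3Q^2$ on $[Q-\eta,Q]$. If $Q\le0.9$, the residual is at most $(-0.19c_3+3\eta)Q+o(1)\le-c_3\eta/20$. If $Q\ge0.9$, it is at most $-\eta/8+o(1)$. Hence $u\ge\underline u$.

This gives $u(s_1+h,\cdot)\ge1-\eta-o(1)$ on $B(x,R/2)$, and $\eta$ can be arbitrarily small. $\square$

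### B.5 The max-pooling law

*Proof of Theorem 1.* By Proposition 2 we may replace $v$ by $u$. The first claim of (b) follows from Proposition 5. For the other claims, by symmetry, fix $x$ with $\tau_+(x)<\tau_-(x)$.

If $r$ is bounded, then $\Lambda=0$, $\Psi(x)>0$, and $w$ is bounded everywhere. In (8), $Y_a(\bar s)$ tends to $\lim\sqrt q$ as $\bar s\to\infty$. So $u\ge0.99$ near $x$ at some fixed time, and Proposition 4 gives (a).

Now let $r\to\infty$. It suffices to show that $x$ is filled at times arbitrarily close to $\tau_+(x)$, because Proposition 4 then gives (a) and the rest of (b). For $\Lambda=0$ this is Proposition 6 with $y^*=x$.

For $\Lambda>0$, let $y^*\in\mathbb R^d$ attain the maximum that defines $U_+(x)$. Put $D=|x-y^*|$ and $s^*=-\log\Psi(y^*)$, so that $\tau_+(x)=s^*+D/\Lambda$. The Lipschitz bound gives $\tau_+(y^*)\ge s^*$, and (2) gives the reverse inequality. Choose $0<4\eta<\tau_-(x)-\tau_+(x)$. Every point $y$ on the segment from $y^*$ to $x$ satisfies

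$$\tau_-(y)\ge\tau_-(x)-|x-y|/\Lambda>s^*+|y-y^*|/\Lambda+4\eta.$$

Divide the segment into $n$ equal parts, with endpoints $x_0=y^*,\dots,x_n=x$. Take $n$ so large that $h=(D/\Lambda+\eta)/n<\eta$, and put $s^{(j)}=s^*+\eta+jh$. Then

$$\tau_-(x_j)-s^{(j)}>2\eta>2h,\qquad |x_{j+1}-x_j|<\Lambda h.$$

By Proposition 6, $x_0$ is filled at $s^{(0)}$. By Proposition 7 and induction, $x$ is filled at $s^{(n)}=\tau_+(x)+2\eta$. $\square$

### B.6 Random seeds

*Proof of Theorem 2.* Write $v(0)=\epsilon\delta^{d/2}\xi_\delta$. By Bessel's inequality, the Fourier coefficients of $\xi_\delta$ have variance at most one. By the central limit theorem, they converge jointly to those of white noise. So $\xi_\delta$ has bounded second moments in $H^{-3d/4}$ and converges in law to $\xi$ in $H^{-d}$. By Skorokhod's theorem, we may assume almost sure convergence.

Take $t_*=-\log(\epsilon\delta^{d/2}\sqrt q)=\delta^{-2}+O(\log(1/\delta))$. Then

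$$w_{\rm lin}(s)=e^s\,e^{\delta^2(t_*+s)(\Delta-\mathcal C)}\xi_\delta.$$

The symbol of $\mathcal C$ is bounded, so $e^{T(\Delta-\mathcal C)}:H^{-d}\to C(\Omega)$ is norm-continuous for $T\in[\frac14,2]$. This gives the convergence in (H3), and also its bound for $-t_*/2\le s\le0$ with a finite random $K$. For $s\le-t_*/2$ we have $\|w_{\rm lin}(s)\|_\infty\le c\delta^{-d/2}e^s\le e^{s/2}$. Theorem 1(a) therefore applies to both materials, with the same $\Psi$ and with $s_\delta\sim\delta^{-1}$.

Adding a positive constant to $\Psi$ strictly increases $U_+(x)-U_-(x)$. The constant mode of $\Psi$ is a nondegenerate Gaussian variable, independent of the other modes. So a tie at $x$ has probability zero, and the set of ties almost surely has measure zero. Bounded convergence gives the $L^2$ limit and

$$\mathbb E\|v-v'\|_2^2\to4|\Omega|\;\mathbb P\big(S_\Lambda\Psi(0)\ne S_{\Lambda'}\Psi(0)\big).$$

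Suppose $\Lambda<\Lambda'$. Choose a point at distance $D>0$ from $0$, and a number $a$ with $e^{D/\Lambda'}<a<e^{D/\Lambda}$, where $e^{D/0}=\infty$. Consider a field with a narrow bump of height $1$ at $0$ and a narrow bump of height $-a$ at that point. Its readout at $0$ is $+1$ for $\Lambda$ and $-1$ for $\Lambda'$. The same holds for all uniformly close fields. The law of $\Psi$ has full support in $C(\Omega)$, since its Cameron–Martin space contains all trigonometric polynomials. So the probability above is positive. $\square$

### B.7 Large pooling radius

We use two Gaussian inequalities. Let $M$ be the maximum absolute value of a continuous centred Gaussian field on a compact set, with variances at most $\varsigma^2$, and let $m$ be a median of $M$. Then $\mathbb P(M>m+\varsigma t)\le1-\Phi(t)$ for $t\ge0$ [Borell, 1975], and $t\mapsto\Phi^{-1}(\mathbb P(M\le t))$ is concave on $(0,\infty)$ [Ehrhard, 1983].

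*Proof of Theorem 3.* The readout is invariant under positive scaling, so we assume $\|\chi\|_2=1$. Put $\lambda=2\sqrt{\log\Lambda}$. Then $\Lambda^2=e^{\lambda^2/2}$ and $\ell=\Lambda/\lambda^2$. We fix finitely many observation points $\ell x$. The symbol $o_P$ refers to convergence in probability.

*Step 1: independent blocks.* Cut $\chi$ off smoothly between radii $\lambda/2$ and $\lambda$, and renormalize it in $L^2$. Call the resulting fields $\Psi_0$, $\Xi_0$ and $\Psi_0^\rho$. The difference $\Psi-\Psi_0$ and its derivatives up to order two have standard deviation $O(\lambda^{-10})$. Sobolev embedding, Borell's inequality and a union bound over unit squares give

$$\mathbb P\Big(\sup_ye^{-|\ell x-y|/\Lambda}|\Psi-\Psi_0|(y)>\lambda^{-2}\Big)\le c\sum_{j\ge0}(j+1)\Lambda^2\exp(-\lambda^{16}e^{2j}/c)\to0.$$

So the cut-off changes $U_\pm$ by $o_P(1/\lambda)$, for both $\Psi$ and $\Psi^\rho$. We will find that $\lambda(U_+-U_-)$ has a limit law without an atom at zero. We may therefore use the cut-off fields.

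Tile the torus by squares of side $B\in[\lambda^2,2\lambda^2]$, with an independent uniform offset. Remove a margin of width $\lambda$ from each square, and call what remains a block. The fields on different blocks are independent and identically distributed. A given maximizer in (2) falls in a margin with probability at most $4/\lambda$. So we may restrict all maxima to the blocks and condition on the offset.

*Step 2: the tail of a block maximum.* Let $M$ be the maximum of $|\Psi_0|$ on a block. A union bound shows that its median is $m=O(\sqrt{\log\lambda})$. The function $G(t)=\Phi^{-1}(\mathbb P(M\le t))$ is concave and vanishes at $m$. For $t>m$ it satisfies $t-m\le G(t)\le t$, by Borell's inequality and by comparison with one value of the field. Concavity then gives $1\le G'(t)\le t/(t-m)$. Therefore, uniformly for almost every $t\ge\lambda/2$,

$$-\frac d{dt}\log\mathbb P(M>t)=\frac{G'(t)\,\Phi'(G(t))}{1-\Phi(G(t))}=(1+o(1))\,t.$$

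Define $b$ by $(\ell/B)^2\,\mathbb P(M>b)=1$. Then $b\sim\lambda$, and

$$(\ell/B)^2\,\mathbb P(M>b+h/\lambda)\to e^{-h}.\tag{11}$$

For large $\Lambda$, the left side is also at most $e^{-h/2}$ for all $h\ge0$.

Let block $j$ have centre $\ell y_j$ and maximum $b+h_j/\lambda$. Let the maximum be attained at $\hat y_j$ with sign $\sigma_j$, with ties broken symmetrically. By (11), independence and symmetry, the points $(y_j,h_j,\sigma_j)$ converge to the marked Poisson process of (a) on every set $\{|y|\le D,\ h\ge-A\}$.

*Step 3: the tessellation.* On block $j$, the weight in (2) is $\exp(-(|x-y_j|+o(1))/\lambda^2)$. If $y_j$ and $h_j$ are bounded, the weighted maximum of the block is therefore

$$b+\big(h_j-|x-y_j|+o(1)\big)/\lambda.$$

A distant block can reach $b-A/\lambda$ only if $h_j\ge(|x-y_j|-1)/2-A$. By the bound after (11), the expected number of such blocks with $|y_j|>D$ tends to zero as $D\to\infty$, uniformly for large $\Lambda$. Hence, jointly over the observation points,

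$$\lambda\big(U_\pm(\ell x)-b\big)\Rightarrow\max_{i:\ \sigma_i=\pm1}\big(h_i-|x-y_i|\big).$$

For each $x$ the two limits are independent Gumbel variables, so their difference has no atom. This proves (a).

*Step 4: high peaks are narrow.* Fix $A$, $D$ and $\eta>0$. Call a point *high* if it lies in a block with $|y_j|\le D$ and $|\Psi_0|\ge b-A/\lambda$ there. We claim that, with probability tending to one, high points in the same block have the same sign and lie within $\eta$ of each other.

If the claim fails in a block, then $|\Psi_0(y)-\Psi_0(y')|\ge2b-o(1)$ for some pair in it, or $|\Psi_0(y)+\Psi_0(y')|\ge2b-o(1)$ for some pair with $|y-y'|\ge\eta$. Within a block, the covariance of $\Psi_0$ converges uniformly to the autocorrelation of $\chi$. That function tends to zero at infinity and has absolute value below one away from the origin. So these differences and sums have variance at most $4-c_\eta$, with $c_\eta>0$. Their maxima over a block have median $O(\sqrt{\log\lambda})$. Borell's inequality bounds the failure probability in one block by $\Lambda^{-2-c}$. There are at most $\Lambda^2$ relevant blocks, which proves the claim.

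*Step 5: the perturbed field.* Let $\kappa<\infty$ and $a=\sqrt{2\kappa}$. Then $\lambda b(1-\rho)\to\kappa$ and $\lambda\sqrt{1-\rho^2}\to a$. Given $\Psi_0$, the variables $Z_j=\sigma_j\Xi_0(\hat y_j)$ are independent standard normals. The oscillation of $\Xi_0$ on $B(\hat y_j,\eta)$ has conditional mean $O(\eta)$, and the number of blocks with high points is tight. Since $\eta$ is arbitrary in Step 4, uniformly over high points $y$ in block $j$,

$$\lambda\big(\sigma_j\Psi_0^\rho(y)-b\big)=\lambda\big(|\Psi_0(y)|-b\big)-\kappa+aZ_j+o_P(1).\tag{12}$$

We must also check that the maximizers for $\Psi_0^\rho$ are high. Let $y^*$ be a maximizer defining $U_+(0)$ for $\Psi_0$. By Step 3, $|y^*|/\ell$ and $\lambda(\Psi_0(y^*)-b)$ are tight. Since $\Xi_0(y^*)$ is standard normal, $\lambda(\Psi_0^\rho(y^*)-b)$ is tight too. The pair $(\Psi_0,\Psi_0^\rho)$ is exchangeable, so the same holds with the roles reversed. It also holds for $U_-$. Thus the maximizers for $\Psi_0^\rho$ are high with probability arbitrarily close to one when $A$ and $D$ are large.

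By (12), the two readouts at $0$ converge jointly to $(\sigma_I,\sigma_{I'})$. Here $I$ maximizes $h_i-|y_i|$, and $I'$ maximizes $h_i-|y_i|+aZ_i$. The signs are fair and independent of everything else, so the overlap tends to $\mathbb P(I=I')$.

The scores $h_i-|y_i|$ form a Poisson process with intensity $2\pi e^{-h}dh$. A point with score $h$ and mark $z$ wins both contests with probability $\exp(-2\pi e^{-h}V(z))$, where

$$V(z)=\mathbb E\max\big(1,e^{a(Z-z)}\big)=\Phi(z)+e^{\kappa-az}\,\Phi(a-z).$$

Integrating over $h$ and $z$ by the Mecke formula, as in Dombry et al. [2018], gives $\mathbb P(I=I')=\mathbb E[1/V(Z)]$. This is (3). We have $V=1$ for $\kappa=0$ and $1<V<\infty$ for $\kappa>0$. Also $V\to\infty$ pointwise as $\kappa\to\infty$, so $p(\kappa)\to0$.

*Step 6: the remaining claims.* Write $S=S_\Lambda\Psi(0)$, and let $J_n$ project onto the $n$th Wiener chaos of $\xi$. The overlap equals $\sum_n\rho^n\|J_nS\|_2^2$, which is nonnegative and increasing in $\rho$. If $\kappa=\infty$, its upper limit is therefore at most $p(\kappa')$ for every finite $\kappa'$. This completes (b). Taking $\rho=1/2$ shows that $\|J_nS\|_2\to0$ for each $n$, which is the first claim of (c).

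For the second claim, let $R=o(\ell)$. Compute a readout $S'$ from $\Psi_0$, using only the blocks farther than $R+\lambda$ from the origin. The Poisson limit almost surely has no point at $y=0$, so Steps 1–3 give $\|S-S'\|_2\to0$. The variable $S'$ has mean zero and is independent of the noise in $B(0,R)$. The Cauchy–Schwarz inequality finishes the proof. $\square$

## C Limitations

The results are asymptotic statements about the continuum equation. We prove no convergence rates and report no simulations. For a fixed device, $\delta\to0$ means a deep quench, so we do not cover materials near the critical point where depolarization cancels the Landau driving force. We describe the pattern before curvature moves the walls, and we do not prove the later mean curvature flow that Hairer et al. [2023] obtain for the cubic equation.

Theorem 3 is planar, takes $\Lambda\to\infty$ after the thin-wall limit, and treats errors that are independent copies of the linear field. A trained surrogate may make errors of another kind. The benchmark of Ju et al. [2026] has $r\le2$, so our results do not conflict with its reported accuracy.
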